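# Strong stability and the cost of a descent step: a superpolynomial lower bound for deterministic methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lipschitz stability of solutions is known to be equivalent to the convergence of abstract iteration schemes whose steps are only required to exist. We ask how many evaluations such a step costs in the most favourable case: an equation $f(x)=\pi$ where $f:\mathbb R^n\to\mathbb R^n$ and its inverse are globally Lipschitz with rank $\kappa$. For large $L$, $n\ge L^{20}$ and $\kappa\ge L^8$, every deterministic method can be kept from decreasing the initial residual at all during $2^L$ evaluations. This holds even if each evaluation reveals the whole germ of $f$ and $f$ is a volume preserving $C^\infty$ diffeomorphism. Hence no deterministic method needs only polynomially many evaluations in $n$ and $\kappa$. In contrast, a random walk halves the residual with an expected number of function values that is polynomial in $n$, $\kappa$ and the ratio between the upper and lower bounds of $|\det Df|$.

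**Key words.** Strong Lipschitz stability, iteration schemes, Newton-type methods, evaluation complexity, randomized methods.

**Mathematics Subject Classification.** 49J53, 65H10, 65Y20, 90C60.

## 1 Introduction

We are concerned with equations $f(x)=\pi$ where
$$f:\mathbb R^n\to\mathbb R^n \text{ is bijective and }\ \kappa^{-1}|x-x'|\le |f(x)-f(x')|\le\kappa|x-x'|\quad\forall x,x'. \tag{1.1}$$
Let $\mathcal H(n,\kappa)$ be the class of these functions. The solution mapping $S=f^{-1}$ is strongly stable everywhere with rank $\kappa$. In particular, it is calm and has the Aubin property.

Klatte, Kruger and Kummer [14, Theorem 5.7] characterize calmness and the Aubin property by the applicability of an iteration scheme, their Procedure S2. For (1.1), one of its steps leads from $x$ to any $x'$ with
$$\lambda|x'-x|\le|f(x)-\pi|\quad\text{and}\quad|f(x')-\pi|\le(1-\lambda)|f(x)-\pi|. \tag{1.2}$$
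Such steps exist for $\lambda=1/(2\kappa)$, and they yield linear convergence at a rate which does not depend on $n$. The scheme does not say how to find $x'$. Searching a net of the ball $B(x,\kappa|f(x)-\pi|)$ works, but may take $(1+4\kappa^2)^n$ evaluations. Our question is whether stability also permits steps of polynomial cost, possibly by means of some generalized derivative.

To cover all derivative concepts at once, we use the following model.

**Definition 1.** A *deterministic local method* starts at $x_1=0$ and chooses $x_{t+1}\in\mathbb R^n$ as an arbitrary function of $n,\kappa,\pi$ and the germs of $f$ at $x_1,\dots,x_t$. Each $x_t$, including the final output, counts as one *evaluation*.

The germ determines the value, all derivatives, Clarke's Jacobian, graphical derivatives and coderivatives. All other computations are free.

Our main result, Theorem 4.2, answers the question in the negative for deterministic methods. If $L$ is large, $n\ge L^{20}$ and $\kappa\ge L^8$, then each such method meets some $f\in\mathcal H(n,\kappa)$ for which none of its first $2^L$ points has a smaller residual than $x_1$. This $f$ is smooth and satisfies $\det Df\equiv1$. Theorem 5.1 shows that randomization removes the obstacle for these functions and, more generally, whenever $|\det Df|$ varies by at most a polynomial factor.

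Two restrictions should be noted. The lower bound grows with both $n$ and $\kappa$, so it says nothing for a fixed small $\kappa$. Further, we do not decide whether randomized methods are polynomial on all of $\mathcal H(n,\kappa)$.

Kummer [18] gave a real function of type (1.1) on which Newton's method fails from almost all starting points. That example concerns one method, and bisection solves it. Exponential lower bounds for all methods are known for Brouwer fixed points [11] and, for scalar Lipschitz functions, for getting near stationary points [17]. Recently, Kornowski [16] and Ding and Yuan [8] proved such bounds for the deterministic computation of Goldstein stationary points. None of these problems has a Lipschitz inverse.

As in [16], we use a resisting oracle in the sense of [21] which returns the same derivative everywhere. The oracle in [16] also returns the same function value. Under (1.1) this is impossible: distinct points must receive values at a comparable distance, on every scale, and all values must belong to one bijection. We therefore need a reduction of dimension which treats the points one by one, against an opponent who knows all earlier images. Online embeddings of general metrics are studied in [12, 22, 4], with distortions that depend on the ratio of the extreme distances or polynomially on the number of points. We cannot afford either, and prove the Euclidean statement that we need.

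Section 2 provides suitable partitions of unity. They are used in Section 3 for the reduction of dimension. Section 4 contains the lower bound and its consequences, and Section 5 the randomized procedure.

**Notation**

We write $|\cdot|$ for the Euclidean norm and the operator norm. For matrices, $\|\cdot\|_F$ is the Frobenius norm and $\|\cdot\|_1$ the sum of the singular values. Symmetric matrices are ordered by semidefiniteness. $B(x,r)$ is the closed ball, $r^+=\max\{r,0\}$, and $C$ stands for absolute constants. In Sections 2–4, $L$ is an integer exceeding a sufficiently large absolute constant, and
$$N=2^L,\qquad R=16L^2,\qquad \Lambda=40L.$$
Thus $N$ dominates every fixed power of $L$.

## 2 Partitions of unity for successively given points

Let $x_1,\dots,x_N\in\mathbb R^N$ and symmetric matrices $Z_1,\dots,Z_N$ satisfy
$$N^{-1}I\le Z_i\le I,\qquad |Z_i-Z_l|\le N^{-2}\ \text{ if }\ |x_i-x_l|\le N^2. \tag{2.1}$$
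A *cell* is a pair $c=(t,i)$ with $1\le i\le t\le N$. Its *center* is $x_i$. Put $B_l=B(x_l,\frac14)$.

**Lemma 2.1.** *There are $C^1$ functions $\psi_c\ge0$ on $\mathbb R^N$, where $\psi_{(t,i)}$ depends only on $(x_1,Z_1),\dots,(x_t,Z_t)$, such that for all $l$ and $x,x'\in B_l$:*

*(i) $\sum_c\psi_c(x)=1$, and $\psi_{(t,i)}(x)=0$ if $t>l$.*

*(ii) $\psi_{(t,i)}$ and its gradient vanish at $x$ unless $|Z_i(x-x_i)|\le R$.*

*(iii) $\sum_c|Z_l^{-1}\nabla\psi_c(x)|\le\Lambda$ and $\sum_c|\nabla\psi_c(x)-\nabla\psi_c(x')|\le N^3|x-x'|$.*

*(iv) $\max_c\psi_c(x_l)\ge1/R$.*

*(v) If no $x_i$ satisfies $\frac12<|x_i-x_l|\le N^2$, then $\psi_{(t,t)}=1$ on $B_l$, where $t$ is the first index with $|x_t-x_l|\le\frac12$.*

The proof combines a binary counter, in the spirit of Bentley and Saxe [3], with the exponentially distributed shifts of Miller, Peng and Xu [20].

*Proof.* Put $d_i(x)=\min\{|Z_i(x-x_i)|,R\}$ and $E_l=\{x\mid |Z_l(x-x_l)|\le R\}$. If $d_i<R$ somewhere on $E_l$, then $|x_i-x_l|\le2RN\le N^2$, and (2.1) yields $|Z_iv|\le2|Z_lv|$ for all $v$. Hence
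$$|d_i(x)-d_i(x')|\le2|Z_l(x-x')|\qquad\forall i,\ \forall x,x'\in E_l. \tag{2.2}$$

*Step 1: weights for $t$.* Let $\operatorname{ord}t\in\{0,\dots,L\}$ be the exponent of 2 in $t$. Define $m_0=0$ and
$$\delta_t=\min_{i\le t}d_i,\qquad m_t=\max_{s\le t}\min\{1,(\operatorname{ord}s+2-\delta_s)^+\},\qquad\theta_t=m_t-m_{t-1}\ge0.$$
On $B(x_l,1)$ we have $m_l=1$. So $\sum_t\theta_t=1$ there, and $\theta_t=0$ for $t>l$. Moreover, $\theta_t(x)>0$ implies $\delta_t(x)<\operatorname{ord}t+2\le2L$.

Suppose that $s<t$, $\operatorname{ord}s=\operatorname{ord}t$ and $\theta_s(x)>0$. Some $u$ strictly between $s$ and $t$ has larger order. Since $\delta_u\le\delta_s$, it follows that $m_u(x)=1$ and $\theta_t(x)=0$. Thus at most $L+1$ of the $\theta_t$ are positive at any point.

*Step 2: weights for $i$.* Fix $t$. We claim that there are $\xi_1,\dots,\xi_t\in[0,14L^2]$ such that
$$\text{for each } l\le t,\text{ at most }4L\text{ of the numbers }d_i(x_l)-\xi_i\ (i\le t)\text{ lie within }9L\text{ of their minimum.} \tag{2.3}$$
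We may assume $t>4L$. Take independent exponential variables $\xi_i$ with mean $9L$, and fix $l$. Condition on the $(4L+1)$-st smallest number $\tau$ in (2.3) and on the indices of the $4L$ smaller ones. By lack of memory, the distances of the latter to $\tau$ are independent, and each is distributed as an exponential variable with mean $9L$ plus a nonnegative constant.

If (2.3) fails for $l$, all these distances are at most $9L$. This has probability at most $(1-1/e)^{4L}\le N^{-2}$. Each event $\xi_i>14L^2$ also has probability at most $N^{-2}$. The claim follows.

We select the shifts by a fixed rule from the numbers $d_i(x_l)$, $i,l\le t$, and put
$$a_{t,i}=\Big(1-(d_i-\xi_i)+\min_{i'\le t}(d_{i'}-\xi_{i'})\Big)^+,\qquad\chi_{t,i}=\frac{a_{t,i}}{\sum_{i'\le t}a_{t,i'}},\qquad\varphi_{(t,i)}=\theta_t\chi_{t,i}.$$
The denominator is at least 1.

Let $\theta_t(x)>0$. Then $d_l(x)<2L$ for some $l\le t$, and (2.2) gives $|d_i(x)-d_i(x_l)|\le4L$ for all $i$. By (2.3), at most $4L$ of the $a_{t,i}(x)$ are positive. For these indices,
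$$d_i(x)<1+2L+14L^2\le R-1. \tag{2.4}$$
So the $\varphi_c$ sum to 1 on each $B(x_l,1)$, and at most $4L(L+1)\le R/2$ of them are positive at any point.

On $B(x_l,1)$, measure gradients in the norm $|Z_l^{-1}\cdot|$. By (2.2), those of $\theta_t$ and $a_{t,i}$ are at most 4 almost everywhere. They vanish almost everywhere on the zero sets of these functions. Consequently,
$$\sum_c|Z_l^{-1}\nabla\varphi_c|\le4(L+1)+2\cdot4\cdot4L\le\Lambda\quad\text{a.e. on }B(x_l,1). \tag{2.5}$$

*Step 3: smoothing.* Let $\psi_c(x)$ be the mean value of $\varphi_c$ over $B(x,1/N)$. Then (i), (ii) and the first part of (iii) follow from Step 1, (2.4) and (2.5). The symmetric difference of two such balls has relative volume at most $N^2|x-x'|$. With (2.5), this gives the second part of (iii).

Some $\varphi_c(x_l)$ is at least $2/R$, so $\psi_c(x_l)\ge2/R-\Lambda/N\ge1/R$. This is (iv).

In the situation of (v), we have $d_t\le1$ and $d_s=R$ for $s<t$ on $B(x_l,\frac12)$. Hence $\theta_t=1$ there, and (2.4) yields $\varphi_{(t,t)}=1$. □

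## 3 Reduction of dimension, point by point

**Proposition 3.1.** *There is a rule which assigns, to all sequences $x_1,\dots,x_N$ in a Euclidean space, points $y_1=0,y_2,\dots,y_N$ in a fixed Euclidean space of dimension at most $CL^{19}$, such that $y_l$ depends only on $x_1,\dots,x_l$ and*
$$|x_l-x_m|\le|y_l-y_m|\le CL^{15/2}|x_l-x_m|\qquad\forall l,m.$$

Successive orthonormalization maps the points isometrically into $\mathbb R^N$ without using later ones. So we suppose $x_l\in\mathbb R^N$.

As in Assouad's embedding [1], we add up functions belonging to widely separated scales. The difficulty is that their derivatives accumulate, and up to $N$ scales may matter at one point. Each new function will therefore also cancel a part of the derivative accumulated so far.

### 3.1 The construction

Fix $s_0>0$ and put
$$s_j=s_0N^{-12j}\ \ (j\in\mathbb Z),\qquad\varepsilon=\frac1{24R\Lambda},\qquad\eta=\frac{\varepsilon}{100R^2},\qquad k=\Big\lceil\frac{4L}{\varepsilon\eta^2}\Big\rceil\le CL^{18}.$$
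Choose $j_0$ with $s_{j_0}\ge4\max_{l,m}|x_l-x_m|$. We define $C^1$ functions $F_j:\mathbb R^N\to\mathbb R^k$ for $j\ge j_0$ by recursion, and write
$$A^j(x)=\sum_{j_0\le j'<j}DF_{j'}(x).$$
At stage $j$, we abbreviate
$$s=s_j,\qquad A_i=A^j(x_i),\qquad Z_i=I-A_i^TA_i,\qquad Y_i=I-A_iA_i^T.$$
We shall maintain, for all $i$,
$$Z_i\ge N^{-1}I,\qquad\|A_i\|_F^2\le2L/\varepsilon, \tag{3.1}$$
and, on every ball $B(x_l,s_j/4)$,
$$|F_j|\le2\varepsilon Rs_j,\qquad|DF_j|\le1,\qquad DF_j\text{ is Lipschitz with rank }N^3/s_j. \tag{3.2}$$

Suppose that (3.1) holds at stage $j$ and (3.2) at all earlier stages. This is trivial for $j=j_0$. Summing the Lipschitz ranks, we obtain
$$|A^j(x)-A^j(x_l)|\le2N^{-9}|x-x_l|/s_j\le2N^{-7}\quad\text{if }|x-x_l|\le N^2s_j. \tag{3.3}$$
Hence the points $x_i/s$ and the matrices $Z_i$ satisfy (2.1). We take the functions of Lemma 2.1, evaluate them at $x/s$, and call the results again $\psi_c(x)$.

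Next we choose, in lexicographic order of the cells $c=(t,i)$, unit vectors $w_c\in\mathbb R^k$ with
$$|A_i^Tw_c|\le\eta,\qquad|\langle w_c,w_{c'}\rangle|\le\frac1{4R}\ \text{ for all earlier }c'. \tag{3.4}$$
A uniformly distributed unit vector violates the first condition with probability at most $\|A_i\|_F^2/(k\eta^2)\le\frac12$. By the standard estimate for spherical caps, it violates the second with probability at most $2N^2\exp(-k/(32R^2))<\frac12$. So $w_c$ exists. We select it by a fixed rule from $A_i$ and the earlier vectors, and define
$$F_j(x)=\varepsilon\sum_{c=(t,i)}\psi_c(x)\,G_c(x),\qquad G_c(x)=Y_i\big[A_iZ_i(x_i-x)+s\,w_c\big]. \tag{3.5}$$

Each $G_c$ is affine with $|DG_c|\le1$. If $\psi_c$ does not vanish identically on $B(x_l,s/4)$, then $|G_c|\le2Rs$ on this ball by Lemma 2.1(ii). By part (iii) and the product rule, $|DF_j|\le\varepsilon(1+2R\Lambda)$ there, and $DF_j$ has Lipschitz rank at most $\varepsilon(2\Lambda+2RN^3)/s$. This proves (3.2).

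### 3.2 The accumulated derivative

**Lemma 3.2.** *Condition (3.1) holds at every stage.*

The inverse of $Z_l$ will serve as a barrier, as in [2].

*Proof.* Fix $l$. Call $j$ *active* if some $x_i$ satisfies $s_j/2<|x_i-x_l|\le N^2s_j$. Each $i\ne l$ makes at most one stage active, so there are at most $N-1$ active stages. Put
$$\gamma_j=\max\{|A^j(x_i)-A^j(x_l)|\ \mid\ |x_i-x_l|\le N^2s_j\}.$$
For each $i$, the middle terms of (3.3) form a geometric sequence in $j$. Hence, over all stages constructed so far,
$$\textstyle\sum_j\gamma_j\le4N^{-6}. \tag{3.6}$$

*One stage.* Write $A,Y,Z$ for $A_l,Y_l,Z_l$ at stage $j$, and put $P=A^TA$, $A'=A^{j+1}(x_l)$. By Lemma 2.1, $s\nabla\psi_c(x_l)=Zg_c$ with $\sum_c|g_c|\le\Lambda$, and all $g_c$ vanish unless $j$ is active. With $v_c=Z_i(x_i-x_l)/s$, we get
$$DF_j(x_l)=-\varepsilon\sum_c\psi_c(x_l)Y_iA_iZ_i+\varepsilon\sum_cY_i(A_iv_c+w_c)g_c^TZ.$$
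Only cells with $|v_c|\le R$ contribute, and their centers lie within $N^2s$ of $x_l$. Replacing $A_i,Y_i,Z_i$ by $A,Y,Z$, with $v_c$ unchanged, causes an error of at most $\varepsilon(5+4R\Lambda)\gamma_j\le\gamma_j$. Since $YA=AZ$, this gives
$$A'=\hat A+YKZ+E,\qquad\hat A=A(I-\varepsilon Z^2),\qquad|E|\le\gamma_j,$$
where $K=\varepsilon\sum_c(Av_c+w_c)g_c^T$. We have $\|K\|_1\le2\varepsilon R\Lambda=\frac1{12}$, and $K=0$ unless $j$ is active.

Because $\hat A^TY=Z\hat A^T$,
$$(\hat A+YKZ)^T(\hat A+YKZ)=\hat A^T\hat A+ZX_0Z,\qquad X_0=\hat A^TK+K^T\hat A+K^TY^2K.$$
Here $\hat A^T\hat A\le P-\varepsilon PZ^2$ and $\|X_0\|_1\le3\|K\|_1$. The terms of $A'^TA'$ which contain $E$ are bounded by $5\gamma_jI\le5N^2\gamma_jZ^2$. Let $X$ be the positive part of $X_0$ plus $5N^2\gamma_jI$. Then
$$Z':=I-A'^TA'\ \ge\ \hat Z-ZXZ,\qquad\hat Z=Z+\varepsilon PZ^2,$$
with $X\ge0$ and $\operatorname{tr}X\le3\|K\|_1+5N^3\gamma_j\le\frac12$.

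The matrices $Z$ and $\hat Z$ commute, and $\hat Z\ge Z$. Thus $H=\hat Z^{-1/2}ZXZ\hat Z^{-1/2}$ satisfies $0\le H\le\frac12I$, and so $(I-H)^{-1}\le I+2H$. It follows that $Z'$ is positive definite and
$$Z'^{-1}\le\hat Z^{-1}+X'_j,\qquad X'_j=2\hat Z^{-1}ZXZ\hat Z^{-1}\ge0,\qquad\operatorname{tr}X_j'\le2\operatorname{tr}X.$$
Comparing eigenvalues, we also see that $\hat Z^{-1}\le Z^{-1}-\frac\varepsilon2P$.

Put $T_j=Z^{-1}-I\ge0$, so that $P=T_j(I+T_j)^{-1}$. We have shown
$$T_{j+1}\le T_j-\tfrac\varepsilon2T_j(I+T_j)^{-1}+X'_j,\qquad\operatorname{tr}X'_j\le10N^3\gamma_j+\begin{cases}\frac12&j\text{ active},\\0&\text{otherwise.}\end{cases} \tag{3.7}$$

*All stages.* Let (3.1) hold before stage $J$. Since $T_{j_0}=0$, (3.6) and (3.7) yield $\operatorname{tr}T_J\le\frac{N-1}2+40N^{-3}\le N-1$. This proves the first part of (3.1) at stage $J$.

For the second part, define
$$\tau_j=1+\tfrac\varepsilon4\,\#\{j'\text{ active}\mid j\le j'<J\},\qquad V_j=\sum_\nu\min\{1,\nu/\tau_j\},$$
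where $\nu$ runs through the eigenvalues of $T_j$. Put $\nu'=\nu-\frac\varepsilon2\frac\nu{1+\nu}$. If $\nu\le\tau_j$, then $1+\nu\le2\tau_j$, and therefore
$$\nu'\le\nu\Big(1-\frac{\varepsilon}{4\tau_j}\Big)\le\nu\,\frac{\tau_{j+1}}{\tau_j}.$$
So $\min\{1,\nu'/\tau_{j+1}\}\le\min\{1,\nu/\tau_j\}$ for every $\nu$.

Ordered eigenvalues are monotone in the matrix, and adding $X_j'$ increases their sum by $\operatorname{tr}X_j'$. Hence (3.7) gives $V_{j+1}\le V_j+\operatorname{tr}X'_j/\tau_{j+1}$. As $\tau_J=1$, we conclude
$$\|A^J(x_l)\|_F^2=\operatorname{tr}\,T_J(I+T_J)^{-1}\le V_J\le1+\frac12\sum_{m=0}^{N-1}\frac1{1+\varepsilon m/4}\le2+\frac2\varepsilon(1+\ln N)\le\frac{2L}\varepsilon.\quad\square$$

### 3.3 Estimates of distances

Define
$$y_l=\sum_{j\ge j_0}\big(F_j(x_l)-F_j(x_1)\big).$$
The series converges by (3.2).

Decreasing $j_0$ changes nothing. Indeed, at each additional stage we have $A_i=0$ and, by Lemma 2.1(v), $\psi_{(1,1)}=1$ on all balls $B(x_l,s_j/4)$. So $F_j$ takes one constant value on these balls.

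By Lemma 2.1(i) and induction on $j$, the restriction of $F_j$ to $B(x_l,s_j/4)$ depends only on $x_1,\dots,x_l$. The same is therefore true of $y_l$.

**Lemma 3.3.** *Let $\Delta=x_l-x_m$. Then $|y_l-y_m|\le4|\Delta|$. If $5Rs_j\le|\Delta|\le10Rs_j$ for some $j$, then also $|y_l-y_m|\ge\varepsilon|\Delta|/(40R^2)$.*

*Proof.* Let $\Delta\ne0$, and choose $j$ with $s_{j+1}/4<|\Delta|\le s_j/4$. By (3.1)–(3.3), the stages before $j$ contribute at most $2|\Delta|$, and stage $j$ at most $|\Delta|$. The later ones contribute at most $8\varepsilon Rs_{j+1}\le|\Delta|$. This is the upper estimate.

Now let $5Rs\le|\Delta|\le10Rs$ with $s=s_j$, and write $A,Y,Z$ for $A_l,Y_l,Z_l$ at this stage. Every cell with $\psi_c(x_l)+\psi_c(x_m)>0$ has its center within $N^2s$ of $x_l$. Put
$$b=\sum_c\big(\psi_c(x_l)-\psi_c(x_m)\big)w_c,\qquad|b|\le2.$$
By (3.2), (3.3) and (3.5), up to a total error of norm at most $s/N$, the earlier stages contribute $A\Delta$, the later ones nothing, and stage $j$ contributes $\varepsilon sY(Av+b)$ with some $|v|\le2R$. Since $Y(Av+b)=b+A(Zv-A^Tb)$, we obtain
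$$y_l-y_m=Au+\varepsilon s\,b+e,\qquad|u-\Delta|\le s,\qquad|e|\le s/N. \tag{3.8}$$

*Case 1:* $|Z\Delta|\le|\Delta|/2$. Then $|A\Delta|\ge|A^TA\Delta|\ge|\Delta|/2\ge\frac52Rs$, and (3.8) yields $|y_l-y_m|\ge s$.

*Case 2:* $|Z\Delta|>|\Delta|/2$. No $\psi_c$ is positive at both points. Otherwise Lemma 2.1(ii) would give $|Z_i\Delta|\le2Rs$, and hence $|Z\Delta|<\frac52Rs$.

Take $c$ with $\psi_c(x_l)\ge1/R$. By (3.4) and (3.3),
$$\langle b,w_c\rangle\ge\frac1R-\frac2{4R}=\frac1{2R},\qquad|\langle Au,w_c\rangle|\le(\eta+2N^{-7})\,11Rs\le\frac{\varepsilon s}{8R}.$$
So (3.8) yields $|y_l-y_m|\ge\varepsilon s/(4R)$.

In both cases the assertion follows from $s\ge|\Delta|/(10R)$. □

*Proof of Proposition 3.1.* Carry out the construction for $s_0=2^a$, $a=0,\dots,12L-1$, and join the results to vectors of dimension $12Lk\le CL^{19}$. Each positive distance lies in $[5Rs_j,10Rs_j]$ for some $a$ and $j$. After multiplication by $40R^2/\varepsilon\le CL^7$, Lemma 3.3 gives both inequalities. □

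## 4 Deterministic methods

### 4.1 Interpolation by strongly stable functions

The next lemma uses two shears. This device goes back to Klee [15]; see [19] for its use with bi-Lipschitz maps. We also need two known facts.

(a) (Kirszbraun [13]) A Lipschitz function from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same rank.

(b) ([7, Lemma 2.2]) If $V\subset\mathbb R^n$ is a subspace of dimension $\lceil n/2\rceil$ and $z$ is a uniformly distributed unit vector, then the projection of $z$ onto $V$ has norm below $\frac12$ with probability at most $e^{-n/25}$.

**Lemma 4.1.** *Let $n\ge L^2$ and $x_1,\dots,x_N\in\mathbb R^n$. Let $y_1,\dots,y_N$ lie in a subspace $W$ of dimension $\lfloor n/2\rfloor$, and suppose, with some $D\ge1$,*
$$|x_l-x_m|\le|y_l-y_m|\le D|x_l-x_m|\qquad\forall l,m.$$
*Then there is a $C^\infty$ diffeomorphism $f\in\mathcal H(n,54D)$ with $\det Df\equiv1$ and $f(x)=y_l+x-x_l$ for $x$ near $x_l$, $l=1,\dots,N$.*

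*Proof.* We may delete repeated points. Put $V=W^\perp$ and write points as $(v,w)\in V\times W$. By (b) and $N^2e^{-n/25}<1$, there is a rotation $O$ such that the points $Ox_l=(v_l,w_l)$ satisfy $|v_l-v_m|\ge\frac12|x_l-x_m|$.

A function of rank $\ell$ on a finite set has a $C^\infty$ extension of rank $2\ell$ which is constant near each of the given points. To see this, extend it by constants to small balls, apply (a), and mollify. We thus obtain
$$g:V\to W,\ \ g(v_l)=y_l-w_l,\qquad h:W\to V,\ \ h(y_l)=v_l,$$
of ranks $8D$ and $2$, respectively. Put
$$\Phi(v,w)=(v,w+g(v)),\qquad\Psi(v,w)=(v-h(w),w),\qquad f_0=\Psi\circ\Phi\circ O.$$
Then $f_0\in\mathcal H(n,27D)$ is a smooth diffeomorphism with $\det Df_0\equiv1$, and $f_0(x)=y_l+O(x-x_l)$ near $x_l$.

It remains to remove $O$ near the points. Write $O^{-1}=\exp\Omega$ with $\Omega$ skew-symmetric and $|\Omega|\le4$. Choose $\rho>0$ such that the balls $B(x_l,\rho)$ are disjoint. Since $\int_0^\rho dr/r=\infty$, there is a smooth function $\beta$ with $\beta=1$ near 0, $\beta(r)=0$ for $r\ge\rho/2$, and $|r\beta'(r)|\le\frac14$. Define
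$$\Theta(x)=x_l+\exp\big(\beta(|x-x_l|)\,\Omega\big)(x-x_l)\quad\text{on }B(x_l,\rho),$$
and $\Theta(x)=x$ elsewhere. This map rotates each sphere around $x_l$ inside the ball, and its inverse is obtained by replacing $\beta$ with $-\beta$. Both maps have Jacobian determinant 1 and derivatives of norm at most 2. Hence $f=f_0\circ\Theta$ has the required properties. □

### 4.2 The lower bound

**Theorem 4.2.** *There is an absolute constant $L_0$ with the following property. Let $L\ge L_0$ be an integer, $n\ge L^{20}$, $\kappa\ge L^8$ and $0\ne\pi\in\mathbb R^n$. For every deterministic local method there is a $C^\infty$ diffeomorphism $f\in\mathcal H(n,\kappa)$, with $f(0)=0$ and $\det Df\equiv1$, such that the points generated by the method satisfy*
$$|f(x_t)-\pi|\ \ge\ |f(x_1)-\pi|=|\pi|\qquad\text{for all }t\le2^L.$$

*Proof.* Choose a subspace $W\perp\pi$ of dimension $\lfloor n/2\rfloor$. For large $L$, we may regard the image space of Proposition 3.1 as a subspace of $W$.

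We run the method without having fixed $f$. When it has produced $x_1,\dots,x_t$, we compute $y_t\in W$ by Proposition 3.1 and return the germ of $x\mapsto y_t+x-x_t$ at $x_t$. This determines $x_1,\dots,x_N$.

Lemma 4.1 now provides a function $f$ with exactly these germs. Its rank and that of its inverse are at most $CL^{15/2}\le\kappa$, and $f(0)=y_1=0$. Since the method is deterministic, it generates the same points when applied to $f$. Finally, $f(x_t)=y_t\perp\pi$ gives
$$|f(x_t)-\pi|^2=|y_t|^2+|\pi|^2.\qquad\square$$

### 4.3 Consequences and interpretations

**Corollary 4.3.** *Let $n$ and $\kappa$ be sufficiently large, $L=\lfloor\min\{n^{1/20},\kappa^{1/8}\}\rfloor$ and $\lambda\in(0,1)$. Every deterministic local method needs more than $2^L$ evaluations, in the worst case over $\mathcal H(n,\kappa)$, for the first step (1.2). The same holds for reaching a point at distance less than $|\pi|/\kappa$ from the solution.*

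*Proof.* For the function of Theorem 4.2, both tasks require a residual smaller than $|\pi|$. □

Already $\kappa=(\log_2 n)^9$ gives a bound which is superpolynomial in $n$.

**Comments:**

1. The right-hand side $\pi$ may be arbitrarily close to $f(0)$, and the method starts at the reference point itself. So the obstacle is not removed by passing to a neighborhood whose size depends only on $n$ and $\kappa$.

2. At every evaluated point, $Df=I$ and all higher derivatives vanish. Thus no choice of a generalized derivative helps. Newton's method does converge near the solution, since $f$ is smooth. The theorem shows that such guarantees need information beyond the stability ranks, for instance a bound for $D^2f$, or the small Lipschitz rank of the perturbation in [14, Proposition 3.6].

3. A little randomness does not help either. Suppose a method uses $b$ random bits and $T$ evaluations, with $2^bT\le2^L$. Running it for all bit strings in succession is a deterministic method. Hence, for some $f$ as in Theorem 4.2, it fails to decrease the residual with probability 1.

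## 5 A randomized procedure

Let $f\in\mathcal H(n,\kappa)$, with $n\ge1$ and $\kappa\ge1$ now arbitrary. Suppose that some $\vartheta\ge1$ is known with
$$\operatorname{ess\,sup}|\det Df|\le\vartheta\,\operatorname{ess\,inf}|\det Df|. \tag{5.1}$$
No smoothness is required. Random walks are known to mix rapidly on images of convex bodies under volume preserving bi-Lipschitz maps, under suitable further conditions [9, 10]; see also [23]. We use this idea to solve equations.

Given $x$ with $r=|f(x)-\pi|>0$, put
$$\sigma=\frac r{6\sqrt{\vartheta n}},\qquad\delta=\frac\sigma{\kappa\sqrt n},\qquad U(z)=\frac1\sigma\sum_{i=1}^n|f_i(z)-\pi_i|.$$

**Procedure M:** Draw $z_0$ uniformly from $B(x,\delta)$. Given $z_m$, draw $z'$ uniformly from $B(z_m,\delta)$. With probability $\frac12\min\{1,e^{U(z_m)-U(z')}\}$ put $z_{m+1}=z'$, otherwise put $z_{m+1}=z_m$.

This is a Metropolis chain, and each step needs one function value.

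**Theorem 5.1.** *Suppose (1.1) and (5.1). If $T\ge C\vartheta^{3/2}\kappa^4n^4\ln(2\kappa n)$, then $|f(z_T)-\pi|\le r/2$ with probability at least $\frac12$.*

*Proof.* The chain is reversible with respect to the probability measure $\mu$ with density proportional to $e^{-U}$. Let $\mu_0$ have density proportional to $\exp(-\sum_i|y_i-\pi_i|/\sigma)$. By (5.1) and the change of variables formula, the image of $\mu$ under $f$ has a density with respect to $\mu_0$ which lies between $a$ and $\vartheta a$, for some $a\le1$. Since $\int|y-\pi|^2d\mu_0=2n\sigma^2$, we get
$$\mu\{z\mid|f(z)-\pi|>r/2\}\le8\vartheta n\sigma^2/r^2=\tfrac29. \tag{5.2}$$

*Spectral gap.* For bounded Lipschitz $u$, the product exponential measure satisfies $\operatorname{Var}_{\mu_0}u\le4\sigma^2\int|\nabla u|^2d\mu_0$, see [5]. The density bounds and (1.1) therefore give
$$\operatorname{Var}_\mu u\le4\vartheta\kappa^2\sigma^2\int|\nabla u|^2d\mu. \tag{5.3}$$

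Now let $u$ be bounded and measurable, and let $\zeta$ be uniformly distributed in the unit ball. The weight $\omega(\zeta)=\frac{n+2}2(1-|\zeta|^2)$ has mean 1. Put
$$\bar u(z)=\mathbb E\,[\omega(\zeta)u(z+\delta\zeta)],\qquad Q(z)=\mathbb E\,\big(u(z+\delta\zeta)-u(z)\big)^2.$$
Since $\omega$ vanishes on the unit sphere and $\nabla\omega$ has mean 0,
$$\nabla\bar u(z)=-\delta^{-1}\,\mathbb E\,\big[\nabla\omega(\zeta)\big(u(z+\delta\zeta)-u(z)\big)\big].$$
Thus $|\bar u-u|^2\le(n+2)Q$ and $|\nabla\bar u|^2\le(n+2)^2Q/\delta^2$. Applying (5.3) to $\bar u$, we find
$$\operatorname{Var}_\mu u\le2\operatorname{Var}_\mu\bar u+2\int|u-\bar u|^2d\mu\le C\vartheta\kappa^4n^3\int Q\,d\mu.$$

A proposal changes $U$ by at most 1, so it is accepted with probability at least $1/(2e)$. Hence the Dirichlet form of the chain at $u$ is at least $\frac1{4e}\int Q\,d\mu$. Its spectral gap $\gamma$ therefore satisfies $\gamma\ge1/(C\vartheta\kappa^4n^3)$. The transition operator is positive semidefinite, since the chain rests with probability at least $\frac12$.

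*The start.* We have $\int e^{-U}dz\le(2\kappa\sigma)^n$. The ball $B(x,\delta)$ has volume at least $(2\delta/\sqrt n)^n$, and $U\le6n\sqrt\vartheta+1$ on it. So the density of $z_0$ with respect to $\mu$ is at most
$$\Gamma=(\kappa^2n)^n\exp(6n\sqrt\vartheta+1).$$
Consequently, on any measurable set, the law of $z_T$ differs from $\mu$ by at most $\sqrt\Gamma e^{-\gamma T}$. This is at most $\frac14$ for the stated $T$. Together with (5.2), the assertion follows. □

Success can be checked, and a successful $x'=z_T$ satisfies (1.2) with $\lambda=1/(2\kappa)$, because $|x'-x|\le\frac32\kappa r$. Repeating Procedure M thus carries out Procedure S2 of [14]. We may summarize.

**Corollary 5.2.** *Consider the functions $f\in\mathcal H(n,\kappa)$ with $|\det Df|=1$ almost everywhere.*

*(i) A randomized method reduces the residual by any factor $\alpha\in(0,\frac12]$ with an expected number of at most $C\kappa^4n^4\ln(2\kappa n)\ln(1/\alpha)$ function values.*

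*(ii) For large $n$ and $\kappa$, every deterministic local method needs, in the worst case, more than $2^{\lfloor\min\{n^{1/20},\,\kappa^{1/8}\}\rfloor}$ evaluations to reduce it at all.*

A gap of this kind is well known for computing the volume of convex bodies [6]. We have made no attempt to optimize the exponents.
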